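# Tight Round Bounds for Combinatorial Massively Parallel Triangle Counting in Bounded Arboricity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Seshadhri count the triangles of a graph with $n$ vertices, $m$ edges and arboricity $\alpha$ in $O(1/\delta)$ MPC rounds, using $S=n^\delta$ space per machine and $O(m\alpha)$ total space. For bounded $\alpha$, their lower bound is about $1/\delta$ rounds. We determine the coefficient of $1/\delta$ for *combinatorial* algorithms, which move edges as indivisible items and route a contribution from every triangle to the output. This class contains their algorithm and all semiring algorithms, but not fast matrix multiplication.

For constant $\alpha\ge7$ and total space $\tilde O(n^{1+\gamma})$, the optimal number of rounds is $\max\{2-\gamma,3/2\}/\delta\pm O(1)$, where the additive constant does not depend on $\delta$. For $7\le\alpha\le n^{1/3}$, $m=n\alpha$ and total space $\tilde O(m\alpha)$, it is $\log_S(nm)\pm O(1)$. The lower bound allows randomization and arbitrary control messages, provided that the probability of a memory overflow is below a constant depending on $\delta$. The matching algorithm uses shared randomness.

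## 1 Introduction

We study how many rounds exact triangle counting takes in the Massively Parallel Computation (MPC) model [KSV10, GSZ11]. The edges of a graph are spread over machines with $S=n^\delta$ words each, and the machines communicate in synchronous rounds. For graphs of arboricity $\alpha$, Biswas et al. [BELMR20] gave an $O_\delta(\log\log n)$-round algorithm with $O(m\alpha)$ total space. Liu and Seshadhri [LS24] reduced the rounds to $O(1/\delta)$. They also observed that adding up the machines' counts takes $\log_S m-1$ rounds. This leaves open whether the triangles can be found in negligible time compared with that final addition.

We show that a combinatorial algorithm (Definition 2.3) cannot do so. Let $7\le\alpha\le\sqrt n$ and $m=n\alpha$. If such an algorithm has total space $mr$ and rarely overflows a machine, it needs
$$\log_S(m\alpha)+\log_S\max\{n/r,\sqrt n\}-6$$
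rounds (Theorem 4.3). The first term is the cost of the addition. The second is a delay before most of the addition can begin. Edges cannot be sent straight to a machine responsible for their endpoint, since that endpoint might have a huge degree, and ruling this out takes time.

For $\alpha\le r\le\sqrt m$, we also give a randomized combinatorial algorithm with total space $\tilde O(mr)$ and
$$\log_S(m\alpha)+\log_S\max\{n/r,\sqrt m\}+13$$
rounds (Theorem 3.4). For constant $\alpha\ge7$, the optimum is therefore $2/\delta\pm O(1)$ with near-linear total space. It falls to $3/(2\delta)\pm O(1)$ at total space $\tilde O(n^{3/2})$, and further space does not help. For bounded maximum degree, $1/\delta+O(1)$ rounds suffice, so bounded arboricity is twice as slow as bounded degree. Because of the additive constants, these comparisons concern small $\delta$.

For unrestricted algorithms, Roughgarden, Vassilvitskii and Wang [RVW18] prove round lower bounds through polynomial degree; see also [CMT20]. Their method cannot exceed $\log_S$ of the input size. Indivisible edges are a standard assumption in lower bounds for triangle enumeration [PS14, HY19]. Those bounds treat routing information as free, whereas our second term measures the time needed to obtain it.

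Our hard graph follows the triangle instance of Hu and Yi [HY19]. The analysis uses random restrictions [FSS84], in the spirit of PRAM lower bounds based on write conflicts [CDR86] and random adversaries [Mac97]. The algorithm reschedules the wedge enumeration of [CN85, LS24], using grids to form pairs [AU10] and implicit aggregation trees [GSZ11].

## 2 Preliminaries

Graphs are simple and have vertex set $[n]$. We fix $\delta\in(0,1)$ and take $n$ sufficiently large in terms of $\delta$. Every additive $O(1)$ in a round count is an absolute constant. "With high probability" means with probability $1-n^{-\omega(1)}$.

**Definition 2.1 (Arboricity).** A graph has *arboricity* at most $\alpha$ if its edge set is a union of $\alpha$ forests.

**Definition 2.2 (MPC Model).** There are $M$ machines with $S=n^\delta$ words each, and the *total space* is $MS$. An edge occupies one word. The input is partitioned arbitrarily, with at most $S$ edges per machine. All machines can read a shared random string.

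In each round, every machine performs any local computation and sends at most $S$ words. The words delivered to a machine in round $t$ form its *state at time $t$*, so a machine keeps data by sending it to itself. The state at time $0$ is its input. Machine 1 gives the output at time $R$, the number of rounds.

A run *overflows* if more than $S$ words are addressed to one machine in one round. For definiteness, nothing is then delivered to that machine.

Allowing machines to keep their memory for free changes $S$ by at most a factor of two, which does not affect our bounds.

**Definition 2.3 (Combinatorial Algorithm).** Each input edge is a one-word *token*. A machine may copy, send or discard tokens that it holds, but cannot create others. All other words are unrestricted.

A run *accounts for* a triangle if, at some time $t$, a machine holds tokens of two of its edges, and a chain of messages delivered in rounds $t+1,\dots,R$ leads from that machine to machine 1. A triangle counting algorithm is *combinatorial* if, on every input it is designed for, it accounts for all triangles with probability at least $2/3$.

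A *wedge* is a pair of edges with a common endpoint. Algorithms that form wedges and count the closed ones, including that of [LS24], are combinatorial. The chain of messages is also what the lower bound in [LS24] counts. Appendix A shows that every semiring algorithm is combinatorial.

## 3 Pipelined Exact Triangle Counting

In this section the machines know an upper bound $\alpha$ on the arboricity and an upper bound $m$ on the number of edges, with $n\le m\le n\alpha$. They are also given $r$ with $\alpha\le r\le\sqrt m$.

An edge whose endpoints both have large degree needs many copies, which take time to make. However, a large degree can be recognized early from a small sample. Our algorithm lets each edge start copying as soon as it can, so that these two effects cancel. We use the following inequality both to bound the space and to schedule the final addition.

**Lemma 3.1 (Chiba and Nishizeki [CN85]).** *A graph with at most $m$ edges and arboricity at most $\alpha$ satisfies $\sum_{uv\in E}\min\{\deg(u),\deg(v)\}\le2m\alpha$. In particular, it has at most $2m\alpha$ triangles.*

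Let $L=\lceil\log^2n\rceil$, and let $b$ be the largest power of two that is at most $S/L^2$. Round $r$ down to a power of two, so that now $\alpha\le2r$. We use three primitives.

**Processors.** We describe the algorithm on virtual *processors* with names of $O(1)$ words. A processor that holds no data does nothing. The shared random string assigns each name independently and uniformly to one of $\lceil mrL^3/S\rceil$ machines.

**Lemma 3.2.** *Suppose that in a step each processor sends and receives $O(bL)$ words, and that $O(mrL^2)$ words are sent in total. Then, with high probability, the step can be executed in one round.*

*Proof.* The traffic of a machine is a sum of independent terms of size $O(S/L)$, and its mean is $O(S/L)$. By a Chernoff bound it exceeds $S$ with probability $e^{-\Omega(L)}$. Take a union bound over the machines. ∎

**Copying.** Let $k\le k'\le bk$ be powers of two. If $k$ processors hold the same data, they can pass it to $k'$ processors in one step: copy $i$ writes to every copy $i'\equiv i\pmod k$. Copies are numbered from $0$.

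**Degree estimates.** Take a forest of $r$ complete $b$-ary trees of height $h=\lceil\log_b(n/r)\rceil$. Levels are always counted from the leaves. Level $j$ has $n_j=rb^{h-j}$ nodes, and $n_0\ge n$.

Each pair $(e,u)$, where $u$ is an endpoint of the edge $e$, picks an independent uniform leaf. Let $c(u,y)$ be the number of pairs $(e,u)$ whose leaf is in the subtree of node $y$. A pair $(e,u)$ *stops* at the first node $y$ on its leaf-to-root path with $c(u,y)\ge L$, or at the root if there is no such node. If this node is at level $j$, put
$$\hat d_e(u)=n_j\max\{c(u,y),L\}.$$
This is an estimate of $d(u)=\max\{\deg(u),rL\}$.

**Lemma 3.3.** *With high probability, $c(u,y)\le L$ for every vertex $u$ and leaf $y$, and every pair $(e,u)$ that stops at level $j$ satisfies*
$$d(u)/2\le\hat d_e(u)\le2d(u)\qquad\text{and}\qquad d(u)\le2Lrb^{h-j+1}.$$

*Proof.* At level $j$, the count $c=c(u,y)$ is binomial with mean $\mu=\deg(u)/n_j$. With high probability, all counts satisfy $|c-\mu|\le\max\{\mu,L\}/4$. At a leaf $\mu\le1$, which proves the first claim.

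At a root, $n_h\max\{\mu,L\}=d(u)$, so the estimate has relative error at most $1/4$. At any other stopping node $c\ge L$, so $\mu\ge3L/4$ and $|c-\mu|\le\mu/3$. There $\deg(u)\ge\frac34Lbr\ge rL$, so $d(u)=\deg(u)$ and the relative error is at most $1/3$.

If $j\ge1$, the previous node on the path has count less than $L$, and hence mean at most $2L$. This gives $d(u)\le2Ln_{j-1}$. If $j=0$, use $d(u)\le Ln_0$. ∎

> **Algorithm 1: Pipelined Exact Triangle Counting**
>
> **Input:** a graph $G$ and parameters $m,\alpha,r$.
> **Output:** the number of triangles in $G$.
>
> 1. Send each edge to its own processor, and from there to its two leaves.
> 2. Compute the degree estimates, one level per step.
> 3. Concurrently with line 2, grow $g(e)$ copies of every edge $e$.
> 4. Form wedges in a grid at each vertex.
> 5. Add up the wedges that have the same closing pair.
> 6. If that pair is an edge, insert the sum into a global addition tree.

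We now describe lines 2–6 in detail.

*Line 2.* For each vertex $u$ and node $y$ at level $j$, there are $r_j=\min\{b^j,r\}$ identical copies of a processor $(u,y)$. They use the copying primitive to report $c(u,y)$ to the copies of the parent. If $c(u,y)<L$, the report includes the list of edges counted. If $c(u,y)\ge L$ or $y$ is a root, then the edges listed in the incoming reports are exactly those that stop at $y$. In that case, copy $i$ sends the estimate to copy $i$ in generation $j$ of each such edge.

*Line 3.* Generation $0$ of an edge is its own processor. Each generation passes the token and the estimates it knows to the next, acting one step after the corresponding level of line 2. Let $j(e)$ be the larger of the two stopping levels of $e$. For $j\le j(e)$, generation $j$ has $r_j$ copies.

Generation $j(e)$ knows both estimates. Call $e=uv$ *active at $u$* if $\hat d_e(u)\le4\hat d_e(v)$. The *type* of $e$ is the nonempty set of endpoints at which it is active. Let $k_e(u)$ be the least power of two that is at least $\min\{\hat d_e(u),\sqrt m\}$. Let $g(e)$ be the largest $k_e(u)$ over the active endpoints, and note that $g(e)\ge r$.

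After generation $j(e)$, the number of copies is multiplied by $b$ in each step, up to the cap $g(e)$. The last generation is
$$q=\max\{h+2,\lceil\log_b(2\sqrt m)\rceil\}.$$

*Line 4.* Each pair $(e,u)$ has an independent random label $\rho(e,u)$, uniform modulo a power of two exceeding $2\sqrt m$. Suppose that $e$ is active at $u$. For each $k\in\{k_e(u),k_e(u)/2,k_e(u)/4\}$, copy $i<k$ in the last generation sends the token and both estimates to the *cell*
$$\bigl(u,\ k,\ \{\rho(e,u)\bmod k,\ i\}\bigr).$$
For two edges $e,f$ active at $u$, the wedge $\{e,f\}$ is formed only in the cell with $k=\min\{k_e(u),k_f(u)\}$ whose unordered index pair consists of their two labels modulo $k$. In the same step, copy $i<r$ of every edge $vw$ moves to a processor $(vw,i)$ and waits there.

*Line 5.* Call a vertex of a triangle a *center* if both triangle edges at that vertex are active there. The *owner* of the triangle is its smallest center. Consider a wedge $\{uv,uw\}$. For each of the three types $\tau$ that an edge $vw$ could have, the cell can decide whether $u$ would own the triangle. If so, it takes the least $j\ge0$ with
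$$4rLb^j\ge\min\{\hat d_{uv}(v),\hat d_{uw}(w)\}.\tag{1}$$
It then sends the number $1$ to a uniform leaf of a forest reserved for $(vw,\tau,j)$. This forest consists of $r$ complete $b$-ary trees of height $j$. Each tree adds its inputs, one level per step, and root $i$ sends the sum to $(vw,i)$.

*Line 6.* Processor $(vw,i)$ *accepts* the sum if it holds the edge $vw$ and this edge has type $\tau$. It forwards an accepted sum to a uniform node at level $j$ of a global $b$-ary tree of height $H=\lceil\log_b(m\alpha)\rceil$. The sum arrives there together with the partial sums from level $j-1$. The root sends the total to machine 1.

**Theorem 3.4.** *Let $n\le m\le n\alpha$ and $\alpha\le r\le\sqrt m$. Algorithm 1 is combinatorial and uses shared randomness. On a graph with at most $m$ edges and arboricity at most $\alpha$, with high probability it outputs the exact triangle count without overflowing. It uses $O(mr\log^6n)$ total space and at most*
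$$\log_S(m\alpha)+\log_S\max\{n/r,\sqrt m\}+13$$
*rounds.*

*Proof.* Condition on the event of Lemma 3.3. If $d(u)\le d(v)$, then $uv$ is active at $u$. Conversely, if $uv$ is active at $u$, then $d(u)\le16d(v)$. It follows that
$$g(uv)\le64\min\{d(u),d(v)\}\qquad\text{and}\qquad g(uv)\le2\sqrt m.\tag{2}$$

*The copies are ready in time.* Generation $q$ of $e$ has $\min\{g(e),b^q,rb^{q-j(e)}\}$ copies. We have $b^q\ge2\sqrt m\ge g(e)$. Applying Lemma 3.3 to the endpoint that stops later gives
$$g(e)\le128Lrb^{h-j(e)+1}\le rb^{q-j(e)}.$$
So generation $q$ has exactly $g(e)$ copies.

*The count is correct.* Two estimates of $d(u)$ differ by a factor of at most $4$, and so do $k_e(u)$ and $k_f(u)$. Hence any two edges active at $u$ reach their designated cell, and their wedge is formed exactly once. Every triangle has a center, namely a vertex minimizing $d$. Under the true type of the closing edge, only the owner's wedge contributes. Thus every triangle is counted once. The cell holds two of its tokens and the contribution travels to machine 1, so the triangle is accounted for.

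*The traffic satisfies Lemma 3.2.* In line 2, each processor handles $O(bL)$ words and each level handles $O(mr)$ words in total. In line 3, each processor handles $O(b)$ words. By (2) and Lemma 3.1, $\sum_eg(e)=O(mrL)$.

For line 4, we claim that at most $16L\min\{d(u),\sqrt m\}$ edges are active at $u$. There are at most $d(u)$, which proves the claim if $d(u)\le16rL$. Otherwise, the other endpoint of each such edge has degree at least $d(u)/16$. There are then at most $\min\{d(u),32m/d(u)\}\le6\sqrt m$ such edges, and the claim follows.

Every cell used at $u$ has $k\ge\min\{d(u),\sqrt m\}/8$. A cell therefore receives $O(L)$ edges in expectation, and also with high probability. It forms $O(L^2)$ wedges, and $O(mrL^2)$ wedges are formed in total.

In line 5, a forest $(vw,\tau,j)$ receives at most one input per common neighbor of $v$ and $w$. If the forest is used at all, (1) bounds the number of common neighbors by $8rLb^j$. So each of its $rb^j$ leaves receives $O(L)$ words with high probability.

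In line 6, at most $2m\alpha$ sums with $j=0$ are accepted, since each counts at least one triangle. If $j\ge1$, the minimality of $j$ gives $\min\{d(v),d(w)\}>2rLb^{j-1}$. Hence $\deg(v)$ and $\deg(w)$ both exceed $2rLb^{j-1}$, which in particular implies $j\le H$. By Lemma 3.1 there are at most $m\alpha/(rb^{j-1})$ such edges, and each accepts at most $r$ sums with this $j$.

Thus, for every $j$, at most $2m\alpha/b^{j-1}$ sums are spread over the $b^{H-j}\ge m\alpha/b^j$ nodes of level $j$. Each node receives $O(b)$ words with high probability.

*The number of rounds.* Line 1 takes two steps. Level $j$ of line 2 acts in step $j+3$, and generation $j$ acts in step $j+4$. The cells act in step $q+5$, and level $j$ of the global tree acts in step $q+8+j$. The total is $q+H+8$. Since $\log_bx=\log_Sx+o(1)$ for $1\le x\le n^{O(1)}$, the stated bound follows. ∎

If the maximum degree is promised to be constant, each edge can go directly to processors for its endpoints, and each wedge directly to a processor for its closing pair. Only the global tree remains, so $1/\delta+O(1)$ rounds suffice.

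## 4 Lower Bound on the Number of Rounds

Let $7\le\alpha\le\sqrt n$ and $m=n\alpha$. An input is *valid* if it has arboricity at most $\alpha$ and at most $S$ edges on each machine. Put
$$N=\lfloor n/3\rfloor,\qquad D=\lceil3/\delta^2\rceil,\qquad\varepsilon_\delta=\delta\,2^{-D}/100.$$
Throughout this section, fix an algorithm with total space $mr$, where $r\ge1$, that overflows with probability at most $\varepsilon_\delta$ on every valid input.

Our first lemma says that a small set of machines is unlikely to notice a new random edge at a given vertex in the early rounds. The reason is that the algorithm must also survive inputs in which this vertex has many new edges. The lemma does not require the algorithm to be combinatorial.

**Lemma 4.1.** *Let $W$ be a fixed set of $N$ vertices. Let $\omega$ be a random variable that determines a graph $G^-$, a vertex $u\notin W$, a machine $\pi(e)$ for every pair $e$ of vertices, and the shared random string. Assume that the string is independent of $(G^-,u,\pi)$. For $A\subseteq W$, let $G_A$ be the input $G^-\cup\{uw:w\in A\}$, placed according to $\pi$. Suppose that $G_W$ is valid with probability $1-o(1)$.*

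*Let $T\ge0$ and $K\ge1$ satisfy $KS^{T+2}=o(n)$. Let $X$ be a set, determined by $\omega$, of at most $K$ pairs $(x,t)$, where $x$ is a machine and $t\le T$. Choose $w\in W$ uniformly and independently of $\omega$. Then, with probability at least $0.98-o(1)$, every $(x,t)\in X$ has the same state on $G_{\{w\}}$ as on $G_\emptyset$.*

*Proof.* The hypothesis implies $T+2<1/\delta$. Put $W_{-1}=W$. Independently of $\omega$, obtain $W_t$ from $W_{t-1}$ by keeping each element independently with probability $p=S^{-1-\delta}$.

Call time $t$ *tame* if every machine $x$ has a set $J_t(x)\subseteq W_t$ of size at most $D$ such that, for $A\subseteq W_t$, its state at time $t$ on $G_A$ depends only on $A\cap J_t(x)$. We show that times $0,\dots,T$ are all tame with probability at least $0.98-o(1)$.

*Bounding the possible senders.* Suppose that times $0,\dots,t$ are tame. Call $y$ a *possible sender* of $x$ if $y$ writes to $x$ in round $t+1$ on some input $G_A$ with $A\subseteq W_t$. Let $B_t$ be the event that times $0,\dots,t$ are tame and some machine $x$ has $Q>2^{D+1}S$ possible senders.

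Fix an outcome in $B_t$ and choose $A\subseteq W_t$ uniformly. The state of a possible sender depends on at most $D$ elements, so it writes to $x$ with probability at least $2^{-D}$. The number of actual senders is at most $Q$ and has mean at least $2^{-D}Q$. Hence it exceeds $2^{-D-1}Q>S$ with probability at least $2^{-D-1}$, and the run then overflows.

Without conditioning, $G_A$ is independent of the shared string and is valid with probability $1-o(1)$. It therefore causes an overflow with probability at most $\varepsilon_\delta+o(1)$. We conclude that
$$\Pr[B_t]\le2^{D+1}\varepsilon_\delta+o(1)=0.02\,\delta+o(1).\tag{3}$$

*Restoring tameness.* Suppose that times $0,\dots,t$ are tame and $B_t$ does not occur. The state of $x$ at time $t+1$ is determined by the states of its possible senders. On subsets of $W_t$, it thus depends on at most $D2^{D+1}S$ elements. The probability that more than $D$ of these survive in $W_{t+1}$ is at most
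$$(D2^{D+1}Sp)^D=O(n^{-\delta^2D})=O(n^{-3}).$$
The same estimate applies at time $0$, because each machine holds at most $S$ edges of $G_W$ when $G_W$ is valid.

We need a union bound only over machines whose state varies with $A$. There are at most $N$ of these at time $0$. A varying machine at time $t+1$ must have a varying possible sender. At a tame time, each machine has at most $2^D$ states, so it is a possible sender of at most $2^DS$ machines. The union bound at time $t$ therefore involves at most $N(2^DS)^t=O(n^2)$ machines and costs $o(1)$. Summing (3) over fewer than $1/\delta$ rounds proves the claim about tameness.

*Adding one edge.* Since $\delta(T+1)\le1$, the expected size of $W_T$ is $Np^{T+1}\ge NS^{-T-2}$, which tends to infinity. So $|W_T|\ge NS^{-T-2}/2$ with probability $1-o(1)$.

Choose $w$ uniformly from $W_T$, or from $W$ if $W_T$ is empty. By symmetry, $w$ is uniform in $W$ and independent of $\omega$, as the statement requires. If all times are tame and $W_T$ has the size above, then $w$ lies in $\bigcup_{(x,t)\in X}J_t(x)$ with probability at most $2DKS^{T+2}/N=o(1)$. If it does not, adding $uw$ changes no state in $X$. ∎

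**The hard input.** Let $a=\lfloor\alpha/7\rfloor$. Take disjoint vertex sets $U,W,Z$ with $|U|=|W|=N$ and $|Z|=a$. Join every vertex of $Z$ to all of $U\cup W$. Draw $aN$ independent uniform pairs $(u_i,w_i)\in U\times W$ and add them as edges, ignoring repetitions. Call the resulting graph $G$. Every index $i$ and vertex $z\in Z$ give a triangle $u_iw_iz$.

Let $\pi$ assign each pair of vertices independently and uniformly to one of the first $\lceil m/S\rceil$ machines. With probability $1-o(1)$ this input is valid, even after adding a full star between $U$ and $W$ whose center is chosen independently of $\pi$. The routine calculation is in Appendix B.

Put
$$\lambda=\log_S\max\{n/r,\sqrt n\},\qquad T=\lfloor\lambda\rfloor-3.$$
Call a triangle *early* if some machine holds tokens of two of its edges at a time $t\le T$.

**Lemma 4.2.** *For a uniform index $i$ and a uniform $z\in Z$, the triangle $u_iw_iz$ is early with probability at most $0.04+o(1)$.*

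*Proof.* We may assume that $T\ge0$. Write $u=u_i$ and $w=w_i$, and let $G^-$ be the graph built without the $i$th draw. Then $G^-,u,w,z$ are independent, and $G=G_{\{w\}}$ in the notation of Lemma 4.1.

In the run on $G^-$, let $X$ be the set of pairs $(x,t)$ with $t\le T$ such that the token $uz$ is sent to $x$ in round $t$, or starts there when $t=0$. Each holder writes to at most $S$ machines, so $|X|\le2S^T$. At most $mr$ words are sent in each round, and $uz$ is uniform among $aN=\Omega(m)$ edges. Hence $\mathbb E|X|=O(r)$. With probability $1-o(1)$, we therefore have
$$|X|\le K:=\min\{r\log n,\ 2S^T\}.$$

If $n/r\ge\sqrt n$, then $KS^{T+2}\le n(\log n)/S$. Otherwise $KS^{T+2}\le2n/S^4$. So Lemma 4.1 applies, with $z$ included in $\omega$ and with $X$ replaced by the empty set whenever $|X|>K$. With probability at least $0.98-o(1)$, all pairs in $X$ have the same states on $G$ as on $G^-$.

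On this event, every holder of $uz$ in the run on $G$, up to time $T$, belongs to $X$. This follows by induction on time. The initial holder is the same in both runs, a token can be received only from a holder, and holders in $X$ send the same messages in both runs.

On $G^-$, the pairs in $X$ hold at most $KS$ tokens, each with at most one endpoint in $W$. Since $w$ is independent of these tokens, it is an endpoint of one of them with probability at most $KS/N=o(1)$. Thus, on $G$, the token $uz$ shares a machine with $uw$ or $wz$ by time $T$ with probability at most $0.02+o(1)$.

Exchanging the roles of $U$ and $W$ gives the same bound for the token $wz$. Any two edges of the triangle include $uz$ or $wz$, so the lemma follows. ∎

**Theorem 4.3.** *Let $7\le\alpha\le\sqrt n$, $m=n\alpha$ and $r\ge1$. Consider a combinatorial triangle counting algorithm for $n$-vertex graphs of arboricity at most $\alpha$, with $S=n^\delta$ space per machine and total space $mr$. If it overflows with probability at most $\varepsilon_\delta$ on every valid input, then its number of rounds satisfies*
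$$R\ge\log_S(m\alpha)+\log_S\max\{n/r,\sqrt n\}-6.$$

*Proof.* Run the algorithm on the hard input, and consider three bad events.

- More than a quarter of the pairs $(i,z)$ give early triangles. By Lemma 4.2 and Markov's inequality, this has probability at most $0.16+o(1)$.
- More than a quarter of the draws coincide with another draw. Each draw does so with probability at most $a/N=o(1)$, so this has probability $o(1)$.
- Some triangle is not accounted for. This has probability at most $1/3+o(1)$.

Some run avoids all three events. It accounts for at least $a^2N/2$ distinct triangles that are not early.

A machine receives messages from at most $S$ machines in a round. So at most $S^{R-t}$ machines at time $t$ have a chain of messages to the output. Each of them holds at most $S^2$ pairs of tokens, and two edges lie together in at most one triangle. Therefore
$$\frac{a^2N}{2}\le\sum_{t>T}S^{R-t+2}\le2S^{R-T+1}.$$
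Since $a^2N=\Omega(m\alpha)$ and $T>\lambda-4$, we obtain $R\ge\log_S(m\alpha)+\lambda-5-o(1)$. ∎

**Corollary 4.4.** *Let $\alpha\ge7$ and $m=n\alpha$. Consider combinatorial algorithms with shared randomness, total space $mr\log^7n$ and overflow probability at most $\varepsilon_\delta$.*

1. *If $\alpha\le r\le\sqrt{n/\alpha}$, the optimal number of rounds is $\log_S(nm\alpha/r)\pm O(1)$. For $r=\alpha\le n^{1/3}$, this is $\log_S(nm)\pm O(1)$.*
2. *If $\alpha$ is constant and $r=\alpha n^\gamma$ with $\gamma\ge0$, the optimal number of rounds is $\max\{2-\gamma,3/2\}/\delta\pm O(1)$.*

*Proof.* The factor $\log^7n$ changes the bound of Theorem 4.3 by $o(1)$. For the upper bounds, apply Theorem 3.4 with parameter $\min\{r,\sqrt m\}$. In the first case $n/r\ge\sqrt m$. In the second, $\log_S\sqrt m=1/(2\delta)+o(1)$. ∎

## 5 Open Questions

The main question is whether Theorem 4.3 holds for all algorithms. Lemma 4.1 does, but the rest of our proof follows individual edges. It does not cover algorithms that encode many edges together and rely on cancellation.

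Our algorithm uses shared randomness, a known bound on $\alpha$, and a polylogarithmic factor more space than that of [LS24]. Can $2/\delta+O(1)$ rounds be achieved deterministically, in linear total space, for bounded arboricity? The exact coefficient of $1/\delta$ also remains open for $\alpha$ polynomially larger than $n^{1/3}$.

## Appendix A: Semiring Algorithms Are Combinatorial

In a semiring algorithm, each edge $e$ carries an indeterminate $x_e$. Some words hold polynomials with nonnegative integer coefficients. Machines may introduce constants and may copy, add and multiply these polynomials. Other words are unrestricted. With probability at least $2/3$, the output must be $\sum x_ex_fx_g$, summed over all triangles $\{e,f,g\}$.

Regard a positive multiple of $x_e$ as a token of $e$. Since nothing cancels, a machine can produce such a word only if it already holds one.

Fix a correct run and a triangle, and trace its monomial backward from the output. At a sum, follow a summand that contains the monomial. At a product, split the monomial between the two factors and follow the part of larger degree. Eventually the trace reaches a product $PQ$ at which a monomial of degree two splits as $x_e$ in $P$ and $x_f$ in $Q$. Let $g$ be the third edge of the triangle.

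Every monomial of $P$, multiplied by $x_fx_g$, appears in the output. The edges $f$ and $g$ determine the triangle, so $P$ is a multiple of $x_e$. Likewise $Q$ is a multiple of $x_f$. The machine that forms $PQ$ therefore holds both tokens, and the trace gives a chain of messages to the output. ∎

## Appendix B: Validity of the Hard Input

A fixed set of $s$ vertices in $U\cup W$ contains at most $as^2/(4N)$ of the drawn pairs in expectation. The probability that some such set contains at least $3as$ of them is at most
$$\left(\frac{2eN}{s}\right)^s\left(\frac{es}{12N}\right)^{3as}\le\left(\frac{s}{3N}\right)^{2s}.$$
The sum over $1\le s\le2N$ is $o(1)$. So, with probability $1-o(1)$, every nonempty subgraph of the graph between $U$ and $W$ has a vertex of degree at most $6a-1$. That graph then has arboricity at most $6a-1$. The edges at $Z$ form $a$ stars, and one further star brings the total to at most $7a\le\alpha$ forests.

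Including this star, there are at most $4aN\le m/5$ edges, chosen independently of $\pi$. Each machine receives at most $S/5$ of them in expectation. By a Chernoff bound and a union bound, all machines receive at most $S$ with probability $1-o(1)$. ∎
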